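# Flatness at Linear Cost: A Few Wilson Loops per Entity Certify Every Gauge Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Three surveyors who compare compasses in pairs can check their work by going around the triangle. A million surveyors cannot check every triangle, and even if all the checked ones close, there may be no common north. Triangle attention and cycle-consistency methods face the same problem: they measure short Wilson loops and need long ones to close. We show that a bounded number of triangles per entity suffices. For every $N$ we construct a bounded-degree expander on $N$ entities with the following property. Place elements of any group on its edges. If $t$ triangles fail to close, then changing at most $Ct$ edges closes every loop of every length. The constant $C$ is absolute, and one graph serves all groups at once, including $O(d)$ in every dimension. The triangle complexes of these graphs are therefore simply connected, bounded-degree coboundary expanders over every coefficient group. The earlier bounded-degree constructions known to us either restrict the group or certify consistency only locally. The main step is a local test that enforces a relation of unbounded length with no loss in its length.

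## 1 Closed triangles and global frames

A gauge field is tested on plaquettes but used along long paths. Sarkar, Mukherjee and Sato [1] carry this picture over to attention: entities are sites, relations are transports, and invariant scores are Wilson loops. They read holonomy attention and AlphaFold's triangle update [2] as driving the connection toward flatness, where a composed relation no longer depends on the path. That reading needs a theorem saying that few inconsistent triangles force an almost flat connection. We ask how sparse the attention graph can be while such a theorem holds.

**Curvature and distance.** Let $X$ be a finite graph and $G$ a group. A *connection* assigns $T_{xy}\in G$ to each oriented edge, with $T_{yx}=T_{xy}^{-1}$; we set $T_{xx}=1$. It is *flat* if $T_{xy}=g_xg_y^{-1}$ for some frames $g_x\in G$. A triangle is *open* if $T_{xy}T_{yz}T_{zx}\ne1$. Write

$$
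\operatorname{open}(T)=\#\{\text{open triangles}\},\qquad
\operatorname{edit}(T)=\min_g\#\{\text{edges }xy: T_{xy}\ne g_xg_y^{-1}\}.
$$

The first number is local. The second is the optimum of group synchronization with outliers, for which the first is the usual diagnostic [3, 4].

**The dense limit.** On the complete graph, taking frames from the best star gives $\operatorname{edit}(T)\le3\operatorname{open}(T)/N$, at a cost of order $N^3$ triangles. Natural sparse graphs fail. On a triangulated square grid, a vortex opens one triangle and needs order $\sqrt N$ edits. A connected Erdős–Rényi graph of degree $N^{2/3-\delta}$ typically carries non-flat connections with no open triangle at all [5].

**Prior work.** An inequality $\operatorname{edit}\le C\operatorname{open}$ is *coboundary expansion*, introduced by Linial and Meshulam [6] and Gromov [7], and studied with non-abelian coefficients by Dinur and Meshulam [8]. At bounded degree, *cosystolic* expansion is known [9, 10], including over every group [11]. It says that few edits close all triangles, and it allows long loops to stay open.

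Bounded-degree coboundary expanders are known over $\mathbb F_2$ [12], and over symmetric groups or other finite groups restricted in advance [13, 14, 15]. Those complexes have nontrivial finite covers. Each therefore carries, for some $d$, a non-flat $O(d)$ connection with no open triangle. To our knowledge, the family below is the first of bounded degree that works for all $O(d)$, and the first that works for all groups.

The proof borrows several ideas. Kun and Thom [16] turned approximate symmetries of an expander into an exact group. We do this for connections, using the coset geometry of Ershov and Jaikin-Zapirain [17] and Kaufman and Oppenheim [18], and a local-minimality argument in the style of [9, 11]. Short presentations from double transitivity appear in [19]. Lemma 7 is a robust form of Fell absorption, and the last step is a Freivalds check [20].

## 2 Forced flatness on a sparse graph

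The argument treats the edges of the graph as permutations of the entities, and asks which identities between them the transports must inherit. Section 3 defines the graph, Appendix A states the imported results, and Appendix B gives the full proof.

**Theorem (Flatness at linear cost).** *There are absolute constants $C,D$ such that for every $N$ there is a graph $X_N$ on $N$ vertices, constructible in time polynomial in $N$, with these properties.*

1. *Every vertex has degree at most $D$, and every set $S$ of at most $N/2$ vertices has at least $|S|/C$ outgoing edges.*
2. *For every group $G$ and every $G$-connection $T$ on $X_N$,*

$$
\operatorname{open}(T)/D\ \le\ \operatorname{edit}(T)\ \le\ C\operatorname{open}(T).
$$

*Proof intuition.* Entities are triples of matrices, and edges are row operations. Closed triangles make short identities between row operations hold for the transports, up to a small error. Expansion repairs this error after each multiplication, so the transports generate an exact group.

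Short identities do not yet determine that group, because they do not record the size of the matrices. We also use a move that equals a generator on one fixed fraction of the entities and the identity on another. The pattern of these two sets has a large period $n$, and we show that it forces a relation $Y^n=1$. This one relation presents a matrix algebra. Two commuting copies of that algebra give all the constant row operations, and a random rank-one check handles the remaining edges.

**Instances.** For $G=O(d)$, a triangle with holonomy $H$ is open exactly when $\operatorname{tr}H<d$. Counting such triangles estimates the least number of corrupted relations within an absolute factor, even when the corruption is adversarial. Sampling $O(1/\delta)$ triangles distinguishes a flat connection from one needing $\delta N$ edits, whatever $N$ and $d$ are.

If $t$ triangles are open, delete the $Ct$ edges supplied by the theorem. By expansion, a component with $N-O(t)$ entities remains. Within it, all paths between two given entities compose to the same relation.

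Finally, fill in all triangles of $X_N$ except any chosen $t$. Let $G$ be the fundamental group of the result, with the connection defined by a spanning tree. The theorem gives at most $Ct$ edges such that every loop avoiding them contracts without using the missing triangles. The case $t=0$ says that the triangle complex is simply connected.

## 3 The graph: three registers of matrices

Fix the prime $p=401$, and let $n\equiv1\pmod p$ be a large prime. "Bounded" and $O(\cdot)$ refer to constants independent of $n$, $G$ and $T$. Write $M_a=M_a(\mathbb F_p)$, $SL_a=SL_a(\mathbb F_p)$ and $[g,h]=ghg^{-1}h^{-1}$. The block elementary matrix $e_{ab}(r)$ is the identity with $r$ added in position $(a,b)$, where $a\ne b$.

**One long relation presents a matrix algebra.** In $\mathbb Z^2\rtimes SL_2(\mathbb Z)$, write translations as $y^v$ and the two basic translations as $y_1,y_2$. Let $\Lambda_0$ be the $\mathbb F_p$-algebra generated by this group and two elements $E,F$, subject to

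$$
E^2=E,\qquad gE=E=Eg\ \ (g\in SL_2(\mathbb Z)),\qquad Ey_1E=0,\qquad y_1F=Fy_1.
$$

The algebra $\Lambda=M_6(\Lambda_0)$ is finitely presented and does not depend on $n$. Put

$$
Y=\begin{pmatrix}y_1&(E-F)y_1\\0&y_1\end{pmatrix}\oplus
\begin{pmatrix}y_2&(F-1)y_2\\0&y_2\end{pmatrix}\oplus I_2 .
$$

**Lemma 1.** *$\Lambda/(Y^n-1)\cong M_\ell$, where $\ell=6n^2$.*

*Proof.* Since $n=1$ in $\mathbb F_p$, the entries of $Y^n=1$ say

$$
y_1^n=y_2^n=1,\qquad \sum_{i=0}^{n-1}y_1^iEy_1^{-i}=F,\qquad \sum_{i=0}^{n-1}y_2^iFy_2^{-i}=1.
$$

The group $SL_2(\mathbb Z)$ is transitive on $\mathbb F_n^2\setminus\{0\}$, so $Ey^vE=0$ for $v\neq0$ in $\mathbb F_n^2$. Hence the elements $y^vEy^{-v'}$ are matrix units, and the diagonal ones sum to $1$. Multiplying each generator by this sum puts it in their span. The quotient is nonzero, because all relations hold on functions on $\mathbb F_n^2$, with $E$ and $F$ the projections onto the origin and the first axis. ∎

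Fix a finite generating set of $\Lambda$ containing $1$, $E$, $Y$ and the $6\times6$ matrix units. Put $m=\ell^2$. The *generators* of $M_m=M_\ell\otimes M_\ell$ are $r\otimes1$ and $1\otimes r$, for $r$ in this set. Let

$$
B=SL_{6\ell},\qquad Q=SL_{6m},\qquad \Omega=Q^3 .
$$

The *standard generators* of $B$ and $Q$ are the $e_{ab}(r)$ with $1\le a,b\le6$ and $r$ a generator of $M_\ell$ or $M_m$. An entity is a point $(x_1,x_2,x_3)\in\Omega$, and its three coordinates are *registers*.

**Special groups.** A *special group* is a product of boundedly many groups $SL_{3a}$. View it as a group of $3\times3$ matrices over the corresponding product of algebras $M_a$. It comes with a subspace $W\ni1$ of bounded dimension generating that algebra, and it is generated by

$$
\Sigma=\Sigma_1\cup\Sigma_2\cup\Sigma_3,\qquad \Sigma_1=e_{12}(W),\quad\Sigma_2=e_{23}(W),\quad\Sigma_3=e_{31}(W).
$$

Each element of $\Sigma$ is a commutator of two bounded words in $\Sigma$. We choose $W$ as follows.

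- For $B$ and $Q$, it consists of the $2\times2$ matrices over the span of the generators. Then $\Sigma$ and the standard generators are bounded words in each other.
- For $SL_m$, it is spanned by the block entries of the generators of $M_m$. The three blocks are cut out by the matrix units of the first tensor factor.
- For $SL_{3n}$, it is spanned by $1$, the cyclic shift and one diagonal matrix unit.
- For a product, it is the product of the subspaces.

**A small copy and two large copies.** Write $\mathbb F_p^m=(\mathbb F_p^{3n}\otimes\mathbb F_p^\ell)\oplus V'$, and let $E_{ab}$ denote the matrix units on $\mathbb F_p^{3n}$. For $r\in M_\ell$ and $\gamma\in SL_{3n}$ put

$$
r^\circ=(E_{11}\otimes r)\oplus0,\qquad c=1^\circ,\qquad \bar\gamma=(\gamma\otimes1)\oplus1 .
$$

Let $\lambda\in SL_{3n}$ cyclically shift the first $n$ basis vectors forward, and let $u=1+E_{12}$. On the $i$th copy of $\mathbb F_p^\ell$, for $i\le n$, let $J$ act as $Y^{i-1}$ and $Y'$ as $Y$. Let both act as the identity elsewhere. Because $Y^n=1$ in $M_\ell$,

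$$
J\bar\lambda J^{-1}=\bar\lambda Y'=Y'\bar\lambda,\qquad Jc=cJ=c,\qquad cY'=Y'c=Y^\circ. \tag{1}
$$

We use the following special groups $P$ and embeddings $\kappa,\iota:P\to Q$.

| Row | $P$ | $\kappa$ | $\iota$ |
|---|---|---|---|
| 0 | $Q$ | identity | $\kappa$ |
| 1 | $SL_{3n}$ | $\gamma\mapsto\operatorname{diag}(\bar\gamma,1,\dots,1)$ | $\kappa$ |
| 2 | $B$ | $e_{ab}(r)\mapsto e_{ab}(r^\circ)$ | $e_{ab}(r)\mapsto e_{ab}(r\otimes1)$ or $e_{ab}(1\otimes r)$ |
| 3 | $SL_m$ | $\gamma\mapsto\operatorname{diag}(\gamma,\dots,\gamma)$ | $\kappa$ |

For each row, choose coset representatives and write $x=\kappa(\beta(x))x_0$, with $x_0$ the representative. This defines the *$P$-coordinate* $\beta:Q\to P$, which satisfies $\beta(\kappa(\gamma)x)=\gamma\beta(x)$.

**Edges are controlled row operations.** Consider this bounded list of functions $Q\to Q$:

- $\kappa\circ\beta$ and $\iota\circ\beta$, for each row;
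- the constants $\kappa(s)$ and $\iota(s)$ for $s\in\Sigma$, and also for $s=\lambda,u$ in row 1;
- the constants $e_{12}(r)$, where $r$ is a generator of $M_m$ or one of $\bar\lambda,J^{\pm1},Y'$.

By (A3), each is a product of boundedly many functions $x\mapsto e_{ab}(f(x))$ with $f:Q\to M_m$. A *basic move* is a permutation of $\Omega$ of the form

$$
x_j\ \mapsto\ e_{ab}\big(\pm f(x_i)\big)\,x_j ,
$$

for one of these $f$, any $a\ne b$ and any registers $i\ne j$. A permutation is *short* if it is a product of boundedly many basic moves. Let $r_0$ exceed the lengths of the finitely many kinds of short permutation used below. The graph $X$ joins distinct entities that differ by at most $r_0$ basic moves. Its degree is bounded.

**Lemma 2.** *For each row and each $s\in\Sigma$, right multiplication of one register's $P$-coordinate by $s$ is short.*

*Proof.* Let the three $P$-coordinates be $(q,b,b')$. Two controlled left multiplications send $(q,b)$ to $(bq,b)$ and then to $(bq,q^{-1})$. Multiply the second coordinate on the left by $g^{-1}$ and undo those two steps. In the coordinates $(q,bq,b'q)$, the result is right multiplication by $(g,1,g)$.

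Exchanging $b$ and $b'$ gives $(g,g,1)$. Commutators of these two kinds of move give $(s,1,1)$, and so we obtain $(s,s,s)$. This sends $q$ to $qs$ and fixes $b$ and $b'$. ∎

## 4 Discussion

Triangle attention does not need cubic cost to certify global consistency. A linear number of triangles suffices, and no smaller order is possible when the graph is a bounded-degree expander. Indeed, such a graph has linearly many independent cycles, and its triangles must span them. The graph also need not depend on the relation group, which matters when the operators are learned rather than taken from a library.

The theorem has three limits. Its constants are very large, so the graph is an existence result and not a practical attention mask. It counts exact inconsistencies, as in the outlier model of [1], and does not cover small noise on every edge. It certifies the output of a flattening procedure, but does not show that a particular update rule converges. A natural next question is whether the Wilson action $\sum(d-\operatorname{tr}H)$ can control the squared Frobenius distance to flatness on a bounded-degree expander, uniformly in $d$.

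## Appendix A. Steinberg groups and spectral descent (from [21–25])

For a unital ring $R$, the Steinberg group $\mathrm{St}_6(R)$ has generators $x_{ab}(r)$, with $1\le a\ne b\le6$ and $r\in R$. They are additive in $r$. They satisfy $[x_{ab}(r),x_{bk}(r')]=x_{ak}(rr')$ for distinct $a,b,k$, and $x_{ab}(r)$ commutes with $x_{a'b'}(r')$ when $b\ne a'$ and $a\ne b'$.

**(A1)** If $R$ is a finitely presented ring, then $\mathrm{St}_6(R)$ is finitely presented [21]. It is generated by the $x_{ab}(r)$ with $r$ equal to $1$ or to a generator of $R$.

**(A2)** The map $\mathrm{St}_6(M_a)\to SL_{6a}$ is an isomorphism. Its kernel embeds in $K_2(M_a)$ by injective stability [22], and $K_2(M_a)=K_2(\mathbb F_p)=0$ by Morita invariance and Steinberg's theorem [23].

**(A3)** Every element of $SL_{6a}$ is a product of an absolutely bounded number of block elementary matrices [24]. Inserting zero entries makes the sequence of positions the same for all elements. We also use Whitehead's identities [23]: $\operatorname{diag}([g,h],1,1)$ is a bounded product of elementary matrices with entries $\pm1,\pm g^{\pm1},\pm h^{\pm1}$.

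**(A4)** Suppose a finite pure 2-complex is connected and every vertex link has second normalized eigenvalue at most $\mu<1$. Then its 1-skeleton, with edges weighted by their numbers of triangles, has second eigenvalue at most $\mu/(1-\mu)$ [25].

## Appendix B. Proof of the theorem

### B.1 Repairing an approximate isomorphism

Let $\Gamma$ be special, and put $\Sigma_{ij}=\langle\Sigma_i,\Sigma_j\rangle$. These subgroups have bounded order.

**Lemma 3.** *(a) A function on $\Gamma$ that changes across a fraction $\delta$ of the Cayley edges is constant outside a set of density $O(\delta)$.*

*(b) Let $T,T'$ be connections on the right Cayley graph that differ on a fraction $\delta$ of the edges. Suppose each is flat on all but a fraction $\varepsilon$ of the cosets $x\Sigma_{ij}$, and that $\delta+\varepsilon$ is below a small absolute constant. Then some gauge transformation, trivial outside a set of density $O(\delta+\varepsilon)$, makes $T'$ agree with $T$ on all but a fraction $O(\varepsilon)$ of the edges.*

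*Proof.* Form the complex whose vertices are the cosets $x\Sigma_{ij}$, whose edges are the cosets $x\Sigma_i$, and whose triangles are the elements $x$. It is connected, and its skeleton and links are regular.

In the link of $\Sigma_{12}$, the cosets of $\Sigma_1$ are indexed by $W\times W^2$, where $W^2$ is the span of products. The two-step walk adds $(b,ab)$, with $a,b$ uniform in $W$. The character given by linear functionals $(\phi,\psi)$ has eigenvalue

$$
\Pr_a\big[\phi(b)+\psi(ab)=0\text{ for all }b\in W\big].
$$

For a nontrivial character this is a nontrivial affine condition on $a$, so the eigenvalue is at most $1/p$. The other links are isomorphic to this one. Thus links have second eigenvalue at most $1/20$, and by (A4) the skeleton has second eigenvalue at most $1/19$.

For (a), the function is constant on all but an $O(\delta)$ fraction of the cosets $x\Sigma_{ij}$, and two intersecting constant cosets have the same value. Expansion of the skeleton finishes the argument. Inversion gives the same statement for the left Cayley graph.

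For (b), call a vertex $v$ of the complex *sound* if both connections are flat on it. For each sound $v$, choose a gauge transformation $g_v$ of that coset carrying $T'$ to $T$. Its value at one point is arbitrary and determines it. Start with $g_v=1$ wherever the connections agree on $v$.

Call an edge of the complex *bad* if it has an unsound endpoint, or if its endpoints' gauges differ on it. Two such gauges agree either everywhere on the edge or nowhere on it. Initially an $O(\delta+\varepsilon)$ fraction of edges is bad. Change one $g_v$ at a time for as long as this lowers the number of bad edges. The process stops after $O((\delta+\varepsilon)|\Gamma|)$ changes. Let $\alpha$ be the final fraction of bad edges, and $\alpha_v$ the fraction at $v$. We may assume $\alpha\le1/100$.

Suppose $v$ and all its neighbors are sound, which excludes an $O(\varepsilon)$ fraction of vertices. Each edge at $v$ selects the unique gauge on $v$ that matches its other endpoint. This divides the link into classes of masses $\pi_k$. By minimality, the largest mass is $1-\alpha_v$. In a triangle at $v$, the opposite edge is bad exactly when the two edges at $v$ lie in different classes. By link expansion, the fraction of such triangles is at least $\frac{19}{20}(1-\sum_k\pi_k^2)$. Moreover,

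$$
1-\sum_k\pi_k^2\ \ge\ \max\{\alpha_v,\ 2\alpha_v(1-\alpha_v)\}\ \ge\ \alpha_v+\tfrac12\alpha_v\mathbf 1_{\alpha_v\le1/4}.
$$

Vertices with $\alpha_v>1/4$ have density at most $4\alpha$. The fraction of edges joining two of them is at most $4\alpha/19+16\alpha^2\le\alpha/2$. Hence $\mathbb E_v[\alpha_v\mathbf 1_{\alpha_v\le1/4}]\ge\alpha/4$. Averaging over $v$ gives

$$
\alpha\ \ge\ \tfrac{19}{20}\cdot\tfrac98\,\alpha-O(\varepsilon),
$$

so $\alpha=O(\varepsilon)$.

Set $g(x)=g_{x\Sigma_{12}}(x)$, or $g(x)=1$ if that coset is unsound. This gauge has the required support. It carries $T'$ to $T$ on every Cayley edge $(x,xs)$ for which the triangles $x$ and $xs$ have no bad edge. ∎

### B.2 An exact group of approximate symmetries

Fix a $G$-connection $T$ on $X$. Call an entity *bad* if it lies in an open triangle, and let $\varepsilon$ be the density of bad entities. It suffices to prove $\operatorname{edit}(T)=O(\varepsilon|\Omega|)$.

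A *lift* of a permutation $\pi$ is a map $(x,g)\mapsto(\pi x,a(x)g)$ on $\Omega\times G$. We call $a$ its *value*, and the lift *trivial* if $a\equiv1$. A change of gauge conjugates all lifts. The distance between two lifts is the fraction of $x$ over which they differ. This distance is bi-invariant, and $U\approx V$ means that it is $O(\varepsilon)$.

For short $\pi$, let $\hat\pi$ be the lift with value $T_{\pi x,x}$. Then

$$
\widehat{\pi\pi'}\approx\hat\pi\hat\pi',\qquad\text{and}\qquad \hat\pi=\hat\pi'\ \text{ over every $x$ with }\pi x=\pi'x. \tag{2}
$$

The first rule holds because triangles at good entities close. The second lets us lift identities that hold on only part of $\Omega$.

We will partition $\Omega$ into *fibers*, each identified with a special group $\Gamma$. A fiber is one of the following:

- one register $Q$, with the others fixed;
- a product $P\times Q$, formed by one register's $P$-coordinate and a second register, with everything else fixed;
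- all of $Q^3$.

By Lemma 2, the right multiplications $R_s$, $s\in\Sigma$, are short in each case.

On a fiber, $\varepsilon$ denotes the density of bad entities in that fiber. Estimates of size $O(\varepsilon)$ then average to global ones. They are trivial when $\varepsilon$ exceeds a constant, so we always assume that $\varepsilon$ is below a sufficiently small absolute constant. After each of the boundedly many steps, we also declare bad the entities at which its conclusion fails.

For a lift $U$ of a left translation $L_\gamma$ of a fiber, define its *defect* as $\max_{s\in\Sigma}\operatorname{dist}(U\hat R_s,\hat R_sU)$.

**Lemma 4.** *On each fiber there is a group $\mathcal E$, with a homomorphism to $\Gamma$, having these properties.*

1. *Every lift of a left translation with defect $O(\varepsilon)$ represents an element of $\mathcal E$, and products represent products.*
2. *Every element has a representative of defect at most $C_0\varepsilon$, with $C_0$ absolute.*
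3. *Two such lifts have distance $O(\varepsilon)$ if they represent the same element, and $1-O(\varepsilon)$ otherwise.*

*Proof.* A coset $x\Sigma_{ij}$ is a clique of $X$, so $T$ is flat on it unless it contains a bad entity. Apply Lemma 3(b) to $T$ and its image under $U$. Any $U$ of sufficiently small defect $\delta$ is then within $O(\delta+\varepsilon)$ of a lift of defect at most $C_0\varepsilon$. Call the latter *tight*.

If two lifts of one translation have defect $O(\varepsilon)$, the set where they agree has edge boundary of density $O(\varepsilon)$. By Lemma 3(a), their distance is $O(\varepsilon)$ or $1-O(\varepsilon)$. Lifts of different translations have distance $1$. So distance below $1/2$ is an equivalence relation on tight lifts. Let $\mathcal E$ be the set of classes.

Inverses of tight lifts are tight. A product of two tight lifts has defect at most $2C_0\varepsilon$, so it is within $O(\varepsilon)$ of a unique class. This defines multiplication. It is associative because the two bracketings of a triple product are within $O(\varepsilon)$ of each other. ∎

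In approximate identities, an element of $\mathcal E$ stands for a tight representative. **The error in such an identity does not depend on the length of the word defining the element.**

If a short permutation restricts to $L_\gamma$ on the fiber, then $\hat L_\gamma$ has defect $O(\varepsilon)$ by (2). Every relation of bounded length among such translations holds exactly in $\mathcal E$.

Let $H\le\Gamma$ be a special group whose generators give short translations. Say that $H$ *splits* if their lifts generate a subgroup of $\mathcal E$ that maps isomorphically onto $H$.

**Lemma 5.** *$H$ splits if and only if, in some gauge, $\hat L_s$ is $\approx$ trivial for each generator $s$ of $H$. In such a gauge, the split subgroup consists of the trivial lifts of the $L_h$, $h\in H$.*

*Proof.* Suppose $H$ splits, with tight representatives $U_h$. Choose a uniform point $x_0$ in each $H$-orbit, and take the value of $U_h$ at $x_0$ as the frame at $hx_0$. The edge $(hx_0,shx_0)$ becomes trivial whenever $\hat L_sU_h=U_{sh}$ over $x_0$. The expected fraction of failures is $O(\varepsilon)$.

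Conversely, in such a gauge the value of each right multiplication $\hat R_s$ is nearly invariant under the generators of $H$. By Lemma 3(a), it is constant on $H$-orbits outside a set of density $O(\varepsilon)$. So all trivial lifts of the $L_h$ have defect $O(\varepsilon)$. They form a copy of $H$ containing the classes of the generators. ∎

**Lemma 6.** *Let $r_1,\dots,r_k\in M_m$ be boundedly many matrices. Suppose that on the fiber, left multiplication of a fixed register by each $e_{ab}(r_i)$ is the restriction of a short permutation. Then there are an $\mathbb F_p$-algebra $\mathcal R$ generated by elements $\hat r_i$, a homomorphism $\mathcal R\to M_m$ with $\hat r_i\mapsto r_i$, and a homomorphism*

$$
\mathrm{St}_6(\mathcal R)\to\mathcal E,\qquad x_{ab}(r)\mapsto\hat e_{ab}(r),
$$

*sending $x_{ab}(\hat r_i)$ to the lift of $e_{ab}(r_i)$. Each map $\hat e_{ab}$ is injective. Every polynomial identity of bounded degree among the $r_i$ holds in $\mathcal R$.*

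*Proof.* Apply (A1) to the free $\mathbb F_p$-algebra on $k$ generators. The finitely many defining relations of its Steinberg group have bounded length and hold in $Q$, so they hold in $\mathcal E$. By the commutator relations, the set of $r$ with $\hat e_{ab}(r)=1$ is a two-sided ideal independent of $(a,b)$. Let $\mathcal R$ be the quotient by this ideal. If $r$ has bounded degree and vanishes in $M_m$, then $x_{12}(r)$ is a bounded word trivial in $Q$, so $r$ lies in the ideal. ∎

Now consider a fiber $P\times Q$ and the short permutation $\tau(b,q)=(b,\iota(b)q)$. Let $w$ be a word in the generators of $P$, allowing also the letters $\lambda,u$ in row 1. Write $w_1,w_2\in\mathcal E$ for its values under $s\mapsto\hat L_{(s,1)}$ and $s\mapsto\hat L_{(1,\iota s)}$. By the short commutation relations, $w_1$ commutes in $\mathcal E$ with the lift of every short translation of $Q$.

**Lemma 7.** *Uniformly over all words $w$, we have $\hat\tau w_1\hat\tau^{-1}\approx w_1w_2$.*

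*Proof.* Direct calculation gives

$$
\tau^{-1}R_{(s,s')}\tau=L_{(1,\iota(s)^{-1})}R_{(s,s')},\qquad \tau L_{(\gamma,1)}\tau^{-1}=L_{(\gamma,\iota\gamma)}.
$$

A tight representative of $w_1$ commutes, up to $O(\varepsilon)$, with the lifts of both factors on the right of the first identity. Hence $\hat\tau w_1\hat\tau^{-1}$ has defect $O(\varepsilon)$ and defines an element $\theta(w)\in\mathcal E$. By Lemma 4, $\theta$ is a homomorphism on words. So is $w\mapsto w_1w_2$. They agree on letters by the second identity and (2). ∎

### B.3 From one long relation to flatness

**Step 1: the small copy of $B$ splits.** Work on a fiber $SL_{3n}\times Q$ from row 1. Form $\mathcal R$ from $\bar\lambda,J^{\pm1},Y'$ and the matrices $r^\circ$, for $r$ a generator of $\Lambda$. In this step we omit hats on elements of $\mathcal R$. Put

$$
v=\hat e_{12}(c),\qquad \phi=\hat e_{31}(c),\qquad \zeta=\hat e_{32}(c),\qquad A=\hat\tau v\hat\tau^{-1}.
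$$

Over $b\in SL_{3n}$, the lift $A$ covers left multiplication by $e_{12}(\bar bc)$. Each $w_1$ commutes with $v$. By Lemma 7, $w_1w_2$ nearly commutes with $A$, that is,

$$
w_2Aw_2^{-1}\approx w_1^{-1}Aw_1\qquad\text{for every word }w. \tag{3}
$$

Let $Z=\{b: b_{11}=0,\ b_{21}=1\}$, a set of density at least $p^{-2}$. We have $c\bar bc=b_{11}c$ and $\bar u\bar bc=\bar bc+b_{21}c$. Also $b_{11}=1$ on $uZ$. So (2) gives

$$
\begin{aligned}
&[\phi,A]\approx1,\quad [\zeta,A]\approx1,\quad u_2Au_2^{-1}\approx Av &&\text{over }Z\times Q,\\
&[\phi,A]\approx\zeta &&\text{over }uZ\times Q.
\end{aligned}\tag{4}
$$

Let $k$ be the word $\lambda^n$. Both $k_1$ and $k_2$ cover the identity permutation, although they need not be trivial in $\mathcal E$. Put $w=kuk^{-1}$ and $v'=k_2vk_2^{-1}$. We evaluate $w_2Aw_2^{-1}$ over $Z\times Q$ in two ways.

First, use (3) for $k^{-1}$, then (4), then (3) for $k$:

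$$
w_2Aw_2^{-1}\approx(k_1k_2)\,u_2Au_2^{-1}\,(k_1k_2)^{-1}\approx(k_1k_2)\,Av\,(k_1k_2)^{-1}\approx Av'.
$$

Second, $w_1$ carries $Z\times Q$ to $uZ\times Q$ and commutes with $\phi$ and $\zeta$. So (3) and (4) give

$$
[\phi,w_2Aw_2^{-1}]\approx w_1^{-1}[\phi,A]w_1\approx\zeta .
$$

Thus $[\phi,Av']\approx\zeta$ over $Z\times Q$. Since $A$ nearly commutes there with $\phi$ and $\zeta$, we get $[\phi,v']\approx\zeta$ on that set. Its density is bounded below, so Lemma 4 gives the exact identity

$$
[\phi,v']=\zeta\quad\text{in }\mathcal E. \tag{5}
$$

The element $\lambda_2$ commutes with the generators $\hat e_{ab}$ having $a,b\ge2$, and hence with every $\hat e_{32}(r)$. It conjugates $\hat e_{13}(1)$ to $\hat e_{13}(\bar\lambda)$. Taking commutators, it conjugates $\hat e_{12}(r)$ to $\hat e_{12}(\bar\lambda r)$ for every $r\in\mathcal R$. Therefore (5) says that $c\bar\lambda^nc=c$ in $\mathcal R$.

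The identities (1) have bounded degree, so they hold in $\mathcal R$. Conjugating by $J$ gives

$$
c=c(\bar\lambda Y')^nc=(c\bar\lambda^nc)(Y')^n=(Y^\circ)^n .
$$

The subalgebra generated by the $r^\circ$ has unit $c$ and satisfies the finitely many relations of $\Lambda$. It now also satisfies $Y^n=1$, so it is $M_\ell$ by Lemma 1. By (A2), the copy $\kappa(B)$ from row 2 splits.

Apply Lemma 5 on each fiber. For each register, there is a gauge on $\Omega$ in which the generators of $\kappa(B)$ on that register have $\approx$ trivial lifts.

**Step 2: the whole group splits.** Work on a fiber $B\times Q$ from row 2. By Step 1 and Lemma 5, $B\times1$ splits. If a word $w$ is trivial in $B$, then $w_1=1$, and Lemma 7 gives $w_2=1$. This holds for both choices of $\iota$.

Form $\mathcal R$ from the generators of $M_m$. Apply the preceding conclusion to the words $x_{12}(r)$ with $r$ vanishing in $M_\ell$. It shows that the generators $r\otimes1$ generate a copy of $M_\ell$ in $\mathcal R$, and so do the generators $1\otimes r$. These two copies commute, because their generators do. Hence $\mathcal R=M_\ell\otimes M_\ell=M_m$, and $Q$ splits by (A2).

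By Lemma 5, each register has a gauge in which its standard generators are $\approx$ trivial. Now take all of $Q^3$ as one fiber. Its three factors split, again by Lemma 5, and their lifts commute. So $Q^3$ splits. Fix from now on a single gauge in which every standard generator, on every register, has an $\approx$ trivial lift.

**Step 3: the controlled moves are trivial.** Let $i,j,l$ be the three registers. Let $f=f(x_i)$ be either a function defining basic moves or a constant generator of $M_m$. Using row 3, put

$$
f'=\beta(x_l)\,f\,\beta(x_l)^{-1}.
$$

The moves $e_{ab}(f')=\tau e_{ab}(f)\tau^{-1}$ on register $j$ are short. Let $A$ be the lift of $e_{12}(f')$.

For $\gamma\in SL_m$, let $\Delta_\gamma$ multiply both $x_l$ and $x_j$ on the left by $\iota(\gamma)$. It commutes with $e_{12}(f')$. Each generator $\gamma\in\Sigma$ is a commutator of matrices which, with their inverses, are bounded polynomials in the generators of $M_m$. By Whitehead's identities, $\Delta_\gamma$ is then a bounded word in the standard generators. So the value of $A$ is nearly invariant under these $\Delta_\gamma$. By Lemma 3(a), it is invariant up to $O(\varepsilon)$ under every $\Delta_\gamma$, uniformly in $\gamma$.

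Let $\Pi_0\in M_m$ be the rank-one idempotent obtained from $E$ and a diagonal matrix unit in each tensor factor. It is a bounded polynomial in the generators. We have

$$
\big[[e_{31}(\Pi_0),e_{12}(f')],e_{24}(\Pi_0)\big]=e_{34}(\Pi_0f'\Pi_0).
$$

At each entity, the right side agrees with one of the $p$ bounded words $e_{34}(\chi\Pi_0)$, $\chi\in\mathbb F_p$. By (2), its lift is $\approx$ trivial. Conjugate by the trivial lifts of the $\Delta_\gamma$. Uniformly over all rank-one idempotents $\Pi$, we obtain

$$
\big[[e_{31}(\Pi),A],e_{24}(\Pi)\big]\approx e_{34}(\Pi f'\Pi), \tag{6}
$$

where everything except $A$ is lifted trivially.

Now fix $x_i$ and $x_l$, so that the fiber is $Q$ and $f,f'$ are constant matrices. By Markov's inequality, we may discard an $O(\varepsilon)$ fraction of fibers and assume the following: for at least $9/10$ of the $\Pi$, the two sides of (6) agree on at least $3/4$ of the fiber.

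By Lemma 5, the trivial lifts form a subgroup $\hat Q\le\mathcal E$. Form $\mathcal R$ from $f'$ and the generators of $M_m$. It contains $M_m$ as a unital subalgebra, so $\mathcal R=M_m(\mathcal C)$ for some $\mathbb F_p$-algebra $\mathcal C$. By Lemma 4, identity (6) gives

$$
\Pi(\hat f'-f')\Pi=0\quad\text{in }\mathcal R
$$

for at least $9/10$ of the $\Pi$.

We claim that $\hat f'=f'$. Otherwise, applying a linear functional on $\mathcal C$ entrywise gives a nonzero $K\in M_m$ such that $\psi Kz=0$ for at least $9/10$ of the pairs of a covector $\psi$ and a vector $z$ with $\psi z=1$. This is impossible if $K$ is scalar. If $K$ is not scalar, at least half of the nonzero $z$ are not eigenvectors. For each such $z$, the number $\psi Kz$ is uniform in $\mathbb F_p$. It is therefore nonzero with probability at least $\frac12(1-1/p)>\frac1{10}$, a contradiction.

On this fiber $\tau$ is a left translation, so $\hat\tau$ defines an element of $\mathcal E$. We have shown that it conjugates the lift of each $e_{ab}(f)$ into $\hat Q$. Taking $f$ to be the constant generators gives $\hat\tau\hat Q\hat\tau^{-1}\subseteq\hat Q$, with equality because $\hat Q$ is finite. Therefore the lift of every basic move on register $j$ lies in $\hat Q$, and is $\approx$ trivial.

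Averaging over fibers, every basic move has an $\approx$ trivial lift on $\Omega$. By (2), so does each of the boundedly many products of at most $r_0$ basic moves. These give all edges of $X$. Hence

$$
\operatorname{edit}(T)=O(\varepsilon|\Omega|)=O(\operatorname{open}(T)).
$$

The graph $X$ contains the Cayley graph of $Q^3$, so it is an expander by Lemma 3(a).

### B.4 Every number of entities

Let $V$ be any subgroup of the abelian group $e_{12}(M_m)\le Q$, with an equivariant coordinate $\beta:Q\to V$. Add the moves $\nu_{ij}:x_j\mapsto\beta(x_i)x_j$ to the basic list, which does not affect the proof above. On $\Omega\times V$, with $V$ written additively, add two more moves

$$
\sigma_i:\ y\mapsto y+\beta(x_i),\qquad i=1,2,
$$

and their inverses. Define the graph by bounded products of moves, as before.

Apply the result for $X$ in each layer $\Omega\times\{y\}$, making the edges within layers $\approx$ trivial. The move $\sigma_i$ commutes with the generators on the other two registers. By Lemma 3(a), its value is a function $g_i(x_i,y)$ outside a set of density $O(\varepsilon)$. The identity $\sigma_2\nu_{12}=\nu_{12}\sigma_1\sigma_2$ gives, outside such a set,

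$$
g_2(\beta(x_1)x_2,\,y)=g_1(x_1,\,y+\beta(x_2))\,g_2(x_2,y). \tag{7}
$$

Fix $y_0$ and an orbit $Vx_0$, with $\beta(x_0)=0$, on which the failure rate of (7) is at most its average. Put $h(y_0+a)=g_2(ax_0,y_0)$ for $a\in V$. Then (7) says that $g_1(x_1,y)=h(y+\beta(x_1))h(y)^{-1}$ outside a set of density $O(\varepsilon)$. Changing gauge by $h$ makes $\hat\sigma_1$ approximately trivial and keeps the layers so. Identity (7) with registers 1 and 2 exchanged then makes $\hat\sigma_2$ approximately trivial. The inequality therefore holds on $\Omega\times V$.

This graph is also an expander. A set with small boundary is close to a union of layers, and $\sigma_1$ spreads each layer uniformly over all layers.

The available sizes are $|Q|^3p^k$ for $0\le k\le m^2$, and $\log_p|Q|^3=108m^2+O(1)$. Consecutive primes $n\equiv1\pmod p$ have ratio tending to $1$, so these ranges eventually overlap. Every large $N$ thus lies between an available size and $p$ times that size.

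Replace each vertex by a clique of between $1$ and $p$ copies, for a total of $N$, and join all copies of adjacent vertices. Expansion persists up to a constant. Apply the inequality to one representative of each clique, and transport its frame to the other copies. Any remaining edge is then trivial if the corresponding edge between representatives is trivial and at most two triangles close. So the inequality persists too. For bounded $N$, use the complete graph.

All coset representatives and factorizations can be found by search in $Q$, in time polynomial in $N$. Finally, every open triangle contains an edited edge, and each edge lies in at most $D$ triangles. This gives $\operatorname{open}(T)\le D\operatorname{edit}(T)$ and completes the proof. ∎
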